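# Efficient Confidence Bands for Dense Longitudinal Regression with Independent and Identically Distributed Scores

Claude

*Autonomous unpublished manuscript*

*An estimator of the mean of dense functional data is commonly called efficient if it is asymptotically equivalent to the average of the unobserved trajectories. We show that this benchmark can be beaten when the Karhunen–Loève scores are independent with a common unknown law $F$, and we find the exact local asymptotic minimax bound. Let $n$ trajectories, mean-square Hölder of order $\beta$, be observed with errors at $N\asymp n^a$ points, where $a>1/4$ and $1/(2a\beta)$ is not an integer. Put $R=\max\{1,\lfloor 1/(2a\beta)\rfloor\}$. The bound is the covariance function multiplied by an explicit constant $v_R(F)\le1$. We assume exponential tails, infinitely many simple eigenvalues, a positive variance function, twice continuously differentiable mean and eigenfunctions, a nonzero odd cumulant of order above $R$ and, if $R=1$, finite Fisher information. A cumulant correction of the local linear estimator attains the bound. If $v_R(F)>0$, it gives an asymptotically exact confidence band whose width is $v_R(F)^{1/2}$ times that of the oracle band. The constant can be arbitrarily small, and $v_1(F)=1$ only for normal and gamma laws. For suitable $F$, the bound jumps at every sampling rate $n^{1/(2r\beta)}$, $r\ge2$, inside the dense regime.*

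**Keywords** Aliasing; Confidence band; Cumulant; Functional data; Local asymptotic minimax bound; Phase transition.

**Mathematics Subject Classification** primary 62G15, 62G20; secondary 62G08, 62R10.

## 1. Introduction

Sparse and dense functional data are separated by a phase transition. When $n$ curves with a twice differentiable mean are observed at $N$ points each, the mean can be estimated at the rate $n^{-1/2}$ once $N$ exceeds about $n^{1/4}$; see Cai and Yuan (2011) and Zhang and Wang (2016). Berger et al. (2024) located the transition under the supremum norm. In this theory nothing changes, to first order, when $N$ grows further.

Simultaneous confidence bands for the dense regime were constructed by Degras (2011), Cao et al. (2012) and Song et al. (2014). Song et al. proved that, for $N\gg n^{1/4}\log n$, the local linear estimator is asymptotically equivalent to the "infeasible" average $\bar m$ of the true trajectories. They called this property semiparametric efficiency. It leaves two questions open. Is $\bar m$ itself efficient, in the sense of Hájek and Le Cam? And how many observations per curve are needed to do as well as one could with complete curves?

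In this paper we answer both questions for the infinite-dimensional model in Assumption (A5′) of Song et al. (2014), in which the standardized principal component scores are independent and identically distributed (iid). Under the regularity conditions of Sec. 2, the answers are as follows.

With complete curves, the efficient covariance is $v_1(F)G$, where $G$ is the covariance function and $F$ is the law of the scores. Here $v_1(F)<1$ unless $F$ is normal or gamma. With discrete noisy data, the efficient covariance is $v_R(F)G$, where $v_1\le v_2\le\cdots\le1$. The index $R$ increases by one each time $N$ falls through a rate $n^{1/(2r\beta)}$, $r\ge2$, where $\beta$ is the Hölder exponent of the trajectories. For $\beta=1/2$ the result reads:

| Observations per curve | Efficient covariance |
|---|---|
| complete curves, or $N\gg n^{1/2}$ | $v_1(F)G$ |
| $n^{1/3}\ll N\ll n^{1/2}$ | $v_2(F)G$ |
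| $n^{1/4}\log n\ll N\ll n^{1/3}$ | $v_3(F)G$ |

Thus noisy discrete data can give a band that is narrower than the band based on $\bar m$, by an arbitrarily large factor. Moreover, the dense regime has phase transitions of its own.

The gain arises because the shape of $F$ can be learned from many components at once. The sample cumulants of each component then serve as control variates for its mean. The transitions arise from aliasing. A component of high frequency and size $N^{-\beta}$ can coincide on the grid with a leading component. It changes the $r$th cumulant of that component by about $N^{-r\beta}$, and so makes this cumulant useless whenever $N^{-r\beta}\gg n^{-1/2}$.

Several ingredients have a history. Adaptation to an unknown error law goes back to Stein (1956), Stone (1975) and Bickel (1982). Newey (1988) achieved it in regression with a growing number of moment restrictions, and our correction is of that kind. Optimality of the sample mean is known to characterize normal and gamma laws in scalar problems; see Kagan et al. (1973) and Bondesson (1973). Aliasing has been used to prove lower bounds on rates for principal components, for instance by Bourarach et al. (2026). We are not aware of an earlier efficiency bound for the present model, or of earlier transitions in the efficiency of mean estimation within the dense regime.

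Section 2 contains the model, the estimator and the matching upper and lower bounds. Section 3 decomposes the estimation error. Section 4 completes the construction of the band and treats scores known to be symmetric. Section 5 evaluates the bound in examples. All proofs are in the Appendix.

## 2. Model and Main Results

We observe
$$
Y_{ij}=m(j/N)+\sum_{k=1}^\infty\xi_{ik}\phi_k(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N. \tag{2.1}
$$
Here $\phi_k=\lambda_k^{1/2}\psi_k$, the $\psi_k$ are orthonormal in $L^2[0,1]$, and $\lambda_1\ge\lambda_2\ge\cdots\ge0$. The scores $\xi_{ik}$ are iid with law $F$. The errors $\varepsilon_{ij}$ are iid and independent of the scores. Both have mean 0 and variance 1. A *model* $M$ consists of $m$, $\{\phi_k\}$, $F$, $\sigma$ and the error law, all of which are unknown. We write $\xi$ for a variable with law $F$ and $\kappa_r$ for its $r$th cumulant.

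Let $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$, and let $Z(x)=\sum_kZ_k\phi_k(x)$ with iid standard normal $Z_k$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_x|Z(x)|G(x,x)^{-1/2}$. The *oracle band* is
$$
\bar m(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}.
$$

Fix $\beta\in(0,1]$ and an integer $R\ge1$. Denote by $\mathcal C(B)$ the class of models that satisfy the following three assumptions.

**(A1)** $m\in C^2[0,1]$, $\|m''\|_\infty\le B$ and $\|\sigma\|_\infty\le B$.

**(A2)** $G(x,x)\le B$ and $\sum_k\{\phi_k(x)-\phi_k(x')\}^2\le B|x-x'|^{2\beta}$ for all $x,x'$.

**(A3)** $E\exp(|\xi_{11}|/B)\le2$ and $E\exp(|\varepsilon_{11}|/B)\le2$.

The next two assumptions concern the design, the bandwidth $h$ and the kernel $K$. The last concerns the model at which efficiency is assessed.

**(A4)** $\log N=O(\log n)$, $Nh/\log n\to\infty$ and $nh^4\to0$. The kernel is a symmetric Lipschitz density supported on $[-1,1]$.

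**(A5)** $n^{1/2}N^{-(R+1)\beta}\to0$.

**(A6)** $\lambda_1>\lambda_2>\cdots>0$, $\min_xG(x,x)>0$, and $\kappa_q\ne0$ for some odd $q>R$.

Assumption (A4) matches the design and kernel conditions of Song et al. (2014), and it implies $N\gg n^{1/4}\log n$. Assumption (A3) is stronger than their moment condition. Assumption (A2) replaces their condition $\sum_k\|\phi_k\|_\infty<\infty$; neither implies the other.

To exclude superefficiency, we let the model vary with $n$. A sequence $M_n$ *approaches* $M$ if $M$ and all $M_n$ belong to one class $\mathcal C(B)$ and
$$
\|G_n-G\|_\infty\to0,\qquad \|\phi_{nk}-\phi_k\|_\infty\to0\ \text{ for each }k,\qquad F_n\to F\ \text{ weakly}.
$$

Call a polynomial $u$ *admissible* for $F$ if
$$
Eu(\xi)=0,\quad Eu'(\xi)=1,\quad E\xi u'(\xi)=0,\quad Eu^{(r)}(\xi)=0\ \ (2\le r\le R),
$$
and define
$$
v_R(F)=\inf\{Eu^2(\xi):u\text{ admissible}\}. \tag{2.2}
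$$
Since $u(x)=x$ is admissible, $0\le v_1\le v_2\le\cdots\le1$.

The Appell polynomials $P_r$ of $F$ are defined by $\sum_rP_r(x)t^r/r!=e^{tx}/Ee^{t\xi}$. This identity shows that $P_r$ is the influence function of $\kappa_r$. It also gives, for $r\ge1$, that $P_r'=rP_{r-1}$, $EP_r(\xi)=0$ and $E\xi P_r(\xi)=\kappa_{r+1}$. Hence the admissible polynomials are the finite sums
$$
u(x)=x-\sum_{r>R}b_rP_r(x)\qquad\text{with}\qquad\sum_{r>R}rb_r\kappa_r=0. \tag{2.3}
$$

We now define the estimator, which uses a tuning integer $J>R$. The first $n_0=\lfloor n^{2/3}\rfloor$ subjects form the *pilot sample*, and the others form the *main sample*. Let $w_j(x)$ be the local linear weights, and let $\hat m(x)=\sum_jw_j(x)\bar Y_{\cdot j}$ be the local linear estimator from the main sample. Sample moments and cumulants are those of the empirical distribution.

*Step 1.* Let $\hat\Gamma$ be the covariance matrix of the pilot vectors $(Y_{i1},\dots,Y_{iN})$. Let $\hat\lambda_k$ and $e_k$ be the ordered eigenvalues and the eigenvectors of $\hat\Gamma/N$, with $N^{-1}\sum_je_{kj}^2=1$. Let $L\le J$ be the largest integer such that $\hat\lambda_k-\hat\lambda_{k+1}\ge1/J$ for all $k\le L$. Put
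$$
\hat\psi_k(x)=\sum_jw_j(x)e_{kj},\qquad U_{ik}=\frac1N\sum_je_{kj}Y_{ij},\qquad U'_{ik}=\frac1N\sum_j(-1)^je_{kj}Y_{ij}.
$$

*Step 2.* Let $\tilde F$ be the standardized empirical law of the pilot values $U_{i1}$, with cumulants $\tilde\kappa_r$ and Appell polynomials $\tilde P_r$. Let $q$ be the smallest odd integer in $(R,J]$ with $|\tilde\kappa_q|\ge1/J$. For $R<r\le J$, $r\ne q$, put
$$
\tilde H_r=\tilde P_r-\frac{r\tilde\kappa_r}{q\tilde\kappa_q}\tilde P_q,\qquad \tilde V(b)=\int\Big\{x-\sum_rb_r\tilde H_r(x)\Big\}^2d\tilde F(x).
$$
Let $\hat b$ minimize $\tilde V$ subject to $\max_r|b_r|\le J$, and put $\hat v=\tilde V(\hat b)\le1$.

*Step 3.* Let $\hat\kappa_{rk}$ be the $r$th sample cumulant of the $U_{ik}$ in the main sample. For $r=2$, subtract from it the sample variance of the $U'_{ik}$. Using the real $q$th root, define
$$
A_k=(\hat\kappa_{qk}/\tilde\kappa_q)^{1/q},\qquad D_k=\sum_r\hat b_r\hat\kappa_{rk}A_k^{-r},\qquad \bar D=L^{-1}\sum_{k\le L}D_k,
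$$
$$
\hat m_*(x)=\hat m(x)-\sum_{k\le L}A_k(D_k-\bar D)\hat\psi_k(x). \tag{2.4}
$$
If one of these quantities is undefined, put $\hat m_*=\hat m$.

**Theorem 1.** *Assume (A4) and (A5). There is a sequence $J_n^*\to\infty$, depending only on $R,\beta,K,N,h$, such that the following holds whenever $J\to\infty$ and $J\le J_n^*$. If $M_n$ approaches a model $M$ satisfying (A6), then*
$$
v_R(F_n)-o_p(1)\le\hat v\le v_R(F)+o_p(1).
$$
*Moreover, given the pilot sample, the bounded Lipschitz distance on $C[0,1]$ between the laws of $n^{1/2}(\hat m_*-m_n)$ and $\hat v^{1/2}Z$ tends to zero in probability. In particular, if $F_n=F$, then*
$$
n^{1/2}(\hat m_*-m_n)\Rightarrow v_R(F)^{1/2}Z .
$$

**Theorem 2.** *Let $N\to\infty$. Let $M\in\mathcal C(B)$ satisfy (A6), with $\phi_k\in C^2[0,1]$ for every $k$. Suppose that one of the following holds:*

*(a) $R=1$, and $F$ has an absolutely continuous density $f$ with $\int(1+x^2)f'^2/f<\infty$;*

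*(b) $R\ge2$ and $n^{1/2}N^{-R\beta}\to\infty$.*

*Then, for any estimators $T_n$ and any continuous function $\omega>0$, there is a sequence $M_n$ approaching $M$, with $\liminf v_R(F_n)\ge v_R(F)$, along which*
$$
\limsup_nP\big\{n^{1/2}|T_n(x)-m_n(x)|\le\omega(x)\ \forall x\big\}\le P\big\{v_R(F)^{1/2}|Z(x)|\le\omega(x)\ \forall x\big\}.
$$
*In case (a), $T_n$ may also use the complete trajectories.*

**Remark 1.** Let $N\asymp n^a$, where $a>1/4$ and $1/(2a\beta)$ is not an integer. The rate conditions of the two theorems then hold together for $R=\max\{1,\lfloor1/(2a\beta)\rfloor\}$. We do not determine the bound exactly at the critical rates $N\asymp n^{1/(2r\beta)}$.

**Remark 2.** The gain comes from the common law of the scores. If their laws are unrestricted and the $\phi_k$ are twice differentiable, the usual argument for the efficiency of a sample mean applies to $\bar m$ (van der Vaart, 1998, Sec. 25.3).

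With the estimators $\hat G$ and $\hat Q_{1-\alpha}$ of Sec. 4, we obtain a feasible band of the smallest possible width.

**Corollary 1.** *(i) Under the conditions of Theorem 1, suppose that $\liminf v_R(F_n)>0$. Then the band*
$$
\hat m_*(x)\pm n^{-1/2}\hat v^{1/2}\hat G(x)^{1/2}\hat Q_{1-\alpha},\qquad x\in[0,1], \tag{2.5}
$$
*covers $m_n$ with probability tending to $1-\alpha$. Its width is $\hat v^{1/2}\{1+o_p(1)\}$ times that of the oracle band, uniformly in $x$.*

*(ii) Under the conditions of Theorem 2, consider any band and any $c>0$. Suppose that, along every sequence approaching $M$ with $\liminf v_R(F_n)\ge v_R(F)$, the band has asymptotic coverage at least $1-\alpha$ and, with probability tending to one, is nowhere wider than $c$ times the oracle band. Then $c\ge v_R(F)^{1/2}$.*

The condition in (i) holds if the Fisher informations for location $I(F_n)$ are bounded, because $v_R\ge1/I$ by the Cauchy–Schwarz inequality.

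## 3. Decomposition

For a function $g$, let $\bar g_k$ be the average of $g(\xi_{ik})$ over the main sample, and let $\bar\xi_k$ be the average of $\xi_{ik}$. Define $H_r$ and $V$ as in Step 2, with $F$ in place of $\tilde F$. Put
$$
g=\sum_r\hat b_rH_r,\qquad u(x)=x-g(x).
$$
By (2.3), $u$ is admissible. We shall see that, up to a uniform error $o_p(n^{-1/2})$,
$$
\hat m_*-m=\Big(\sum_{k\le L}\bar u_k\phi_k+\sum_{k>L}\bar\xi_k\phi_k\Big)+\Big(\frac1L\sum_{l\le L}\bar g_l\Big)\sum_{k\le L}\phi_k . \tag{3.1}
$$
In the first term, the leading scores have been replaced by variables of smaller variance. The second term is the cost of not knowing $F$, and it vanishes as $L\to\infty$.

**Proposition 1.** *Under (A4), for fixed $J$ and uniformly over $\mathcal C(J)$,*
$$
n^{1/2}\Big\|\hat m-m-\sum_k\bar\xi_k\phi_k\Big\|_\infty=o_p(1).
$$

**Proposition 2.** *Assume (A4) and (A5), and fix $J$. There is an event determined by the pilot subjects, with probability tending to one uniformly over $\mathcal C(J)$, on which the following holds if $L\ge1$ and $q$ exists. After a possible change of sign of all $\xi_{ik}$ and $\phi_k$, we have $\tilde V(b)-V(b)=o(1)$ uniformly over $\max_r|b_r|\le J$ and, conditionally on the pilot subjects,*
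$$
n^{1/2}\Big\|\hat m-\hat m_*-\sum_{k\le L}\Big(\bar g_k-\frac1L\sum_{l\le L}\bar g_l\Big)\phi_k\Big\|_\infty=o_p(1).
$$
*Both statements are uniform over $\mathcal C(J)$ and over the event.*

From now on $p$ is a fixed even integer larger than $4/\beta$.

**Proposition 3.** *Let $M_n$ approach $M$. Let $L\to\infty$ and $u=u_n$ be nonrandom, with $Eu=0$, $Eu^2\to v$ and $n^{-1/4}\|u\|_p\to0$ under $F_n$. Put $g(x)=x-u(x)$. After multiplication by $n^{1/2}$, the first term in (3.1) converges weakly to $v^{1/2}Z$, and the second tends to zero in probability, in $C[0,1]$.*

## 4. Implementation

The band (2.5) uses $\hat G(x)=\sum_{k\le L}\hat\lambda_k\hat\psi_k^2(x)$. Its critical value $\hat Q_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile of
$$
\sup_x\hat G(x)^{-1/2}\Big|\sum_{k\le L}Z_k\hat\lambda_k^{1/2}\hat\psi_k(x)\Big|,
$$
which is found by simulating the $Z_k$, as in Song et al. (2014).

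Choosing $R$ requires a lower bound for $\beta$. Every $R$ that satisfies (A5) is allowed in Theorem 1, and the smallest is best. The sequence $J_n^*$ comes from a diagonal argument. We give no explicit rate for it and no finite-sample rule for choosing $J$.

Assumption (A6) excludes symmetric laws. If $F$ is known to be symmetric, its odd cumulants are known, and aliasing cannot change them. In Step 2 we then use only odd $r\in[3,J]$, with $\tilde H_r=\tilde P_r$, and we replace (2.4) by
$$
\hat m_S=\hat m-\sum_{k\le L}\sum_r\hat b_r\hat\lambda_k^{(1-r)/2}\hat\kappa_{rk}\hat\psi_k .
$$
Let $v_S(F)=\inf\{Eu^2(\xi):u\text{ an odd polynomial},\ Eu'(\xi)=1\}$.

**Theorem 3.** *Allow only symmetric score laws, and drop (A5) and the cumulant condition in (A6). Then Theorem 1 and Corollary 1(i) hold for $\hat m_S$, with $v_S$ in place of $v_R$. If $I(F)<\infty$, then $v_S(F)=1/I(F)$. If also every $\phi_k\in C^2[0,1]$, the conclusion of Theorem 2 holds with $v_S$ and $F_n=F$, even when the complete trajectories are observed.*

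## 5. Examples

The next result shows that the gain is typical, that it can be large, and that the transitions are real. A gamma law means any standardized affine image of a gamma law, including its reflection.

**Proposition 4.** *Let $F$ have a finite exponential moment.*

*(i) $v_R(F)=1$ if and only if there is a constant $c$ with $\kappa_{r+1}=cr\kappa_r$ for all $r>R$. In particular, $v_1(F)=1$ if and only if $F$ is normal or gamma.*

*(ii) For each $R$, there are laws with smooth densities, finite Fisher information and a nonzero odd cumulant of order above $R$, for which $v_R$ is arbitrarily small.*

*(iii) Let $F$ be the law of $(1-\epsilon^2)^{1/2}Z_0+\epsilon(\Pi-1)$, where $Z_0$ is standard normal and $\Pi$ is an independent Poisson variable with mean 1. For every $R_0$, if $\epsilon>0$ is small enough, then $v_1(F)<v_2(F)<\cdots<v_{R_0}(F)<1$.*

By (iii), every rate $n^{1/(2r\beta)}$ with $2\le r<2/\beta$ is a phase transition for one and the same score law.

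For a simple case, take $G(x,x')=e^{-|x-x'|}$. This covariance has $\beta=1/2$, simple eigenvalues and smooth eigenfunctions. Let $\xi$ be the standardized sum of independent normal and exponential variables. By (i), $v_1<v_2=v_3=1$. The band of Song et al. (2014) therefore has the optimal width when $n^{1/4}\log n\ll N\ll n^{1/2}$, and it is too wide when $N\gg n^{1/2}$.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. For a random variable, $\|\cdot\|_s$ is the $L^s$ norm.

### A.1. Preliminaries

**Lemma A.1.** *Let $\zeta_k$ be independent and centered, with $\|\zeta_k\|_p\le C$. The processes $\sum_k\zeta_k\phi_k$ are tight in $C[0,1]$, uniformly over all such $\zeta_k$ and over $\mathcal C(B)$.*

*Proof.* Rosenthal's inequality gives $\|\sum_k\zeta_kc_k\|_p\le C(\sum_kc_k^2)^{1/2}$. By (A2), the values are bounded in $L^p$, and the increments have $L^p$ norm at most $C|x-x'|^\beta$. Since $p\beta>1$, Kolmogorov's criterion applies. $\square$

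When $F$ has a density $f$, put
$$
S_0=-1-xf'/f,\qquad S_r=(-1)^rf^{(r)}/f\quad(r\ge1).
$$
If $F$ has a nondegenerate normal convolution factor, then
$$
|f^{(r)}(x)|\le C_r(1+|x|)^rf(x)\qquad(r\ge1). \tag{A.1}
$$
To see this, write $f(x)=E\varphi(x-X)$, where $\varphi$ is the normal density. Then $f(x)\ge ce^{-Cx^2}$. For large $C'$, the event $|x-X|>C'(1+|x|)$ therefore contributes at most $Cf(x)$ to $f^{(r)}(x)$. On its complement, $|\varphi^{(r)}(x-X)|\le C(1+|x|)^r\varphi(x-X)$.

**Lemma A.2.** *Let $F$ have a finite exponential moment, and let $\kappa_q\ne0$ for some $q>R$.*

*(a) Let all moments of $F_n$ converge to those of $F$. For each $\epsilon>0$ and all large $n$, there are polynomials $u_n$ admissible for $F_n$, with bounded degrees and bounded coefficients in (2.3), such that $Eu_n^2\le v_R(F)+\epsilon$.*

*(b) Suppose that (A.1) or condition (a) of Theorem 2 holds. Then $S_0,\dots,S_R$ are linearly independent in $L^2(F)$, and $1/v_R(F)$ is the squared distance from $S_1$ to the span of the others.*

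*(c) Let $R\ge2$. Let $F^{(s)}$ be the standardized law of $\xi+sZ_0+s^2T$, where $Z_0$ is standard normal, $T$ is a centered standard exponential variable, and the three variables are independent. Then $\liminf_{s\downarrow0}v_R(F^{(s)})\ge v_R(F)$.*

*Proof.* (a) Take a nearly optimal polynomial (2.3) for $F$. Change $b_q$ by $o(1)$ so that the constraint holds for $F_n$.

(b) For polynomials $u$, integration by parts gives $EuS_0=E\xi u'$ and $EuS_r=Eu^{(r)}$. Pairing a linear relation among the $S_r$ with $P_q$, and then with $P_1,\dots,P_R$, proves independence. Polynomials are dense in $L^2(F)$ because of the exponential moment. They are therefore dense in the closed affine subspace of finite codimension given by
$$
Eu=0,\qquad EuS_1=1,\qquad EuS_r=0\quad(r=0,2,\dots,R).
$$
The $S_r$ are centered, so the least squared norm in this subspace is the reciprocal of the stated squared distance.

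(c) Definition (2.2) makes sense for any variance, and it scales like a variance. We may thus work with $X=\xi+sZ_0+s^2T$, $s\le1$. Let $u$ be admissible for $X$ with $\|u(X)\|_2\le2$, and put $u_1(x)=Eu(x+sZ_0+s^2T)$. Then $\|u_1(\xi)\|_2\le\|u(X)\|_2$, and $Eu_1^{(r)}(\xi)=Eu^{(r)}(X)$ for all $r$. Gaussian integration by parts and $Eu''(X)=0$ give
$$
E\xi u_1'(\xi)=E(X-sZ_0-s^2T)u'(X)=-s^2Eu''(X)-sE\{TZ_0u(X)\}=O(s).
$$
Subtracting an $O(s)$ multiple of $P_q$ makes $u_1$ admissible for $F$. Hence $v_R(F)^{1/2}\le\|u(X)\|_2+O(s)$. $\square$

### A.2. Proof of Proposition 1

The local linear design matrix is uniformly invertible, by Lemma A.2 of Song et al. (2014) and $Nh\to\infty$. Hence the weights reproduce linear functions, vanish for $|j/N-x|>h$, are bounded by $C/(Nh)$, and have Lipschitz constant at most $C/(Nh^2)$.

The bias is then $O(h^2)=o(n^{-1/2})$. The smoothing error of $n^{1/2}\sum_k\bar\xi_k\phi_k$ is bounded by a constant times its modulus of continuity at $h$. This is $o_p(1)$ by Lemma A.1.

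For the noise term, Bernstein's inequality gives, for $0<t\le1$,
$$
P\Big\{n^{1/2}\Big|\sum_jw_j(x)\sigma(j/N)\bar\varepsilon_{\cdot j}\Big|>t\Big\}\le2\exp(-ct^2Nh).
$$
The function inside the probability has Lipschitz constant $O_p(h^{-2})$. A grid of mesh $h^2/n$ has polynomially many points, and $Nh/\log n\to\infty$. A union bound completes the proof. $\square$

### A.3. Proof of Proposition 2

Here $J$ is fixed, and all bounds are uniform over $\mathcal C(J)$. Put $\eta=N^{-\beta}+n^{-0.3}$. By (A4) and (A5),
$$
\eta^{R+1}+N^{-2}=o(n^{-1/2}). \tag{A.2}
$$
The map $\Phi(x)=(\phi_l(x))_{l\ge1}$ into $\ell^2$ is bounded and $\beta$-Hölder. If $\lambda_k\ge1/(2J)$, so is $\psi_k$. With $\mathbf 1_k$ the $k$th unit vector, we then have
$$
\Big|\frac1N\sum_j(\psi_k\Phi)(j/N)-\lambda_k^{1/2}\mathbf 1_k\Big|_{\ell^2}+\Big|\frac1N\sum_j(-1)^j(\psi_k\Phi)(j/N)\Big|_{\ell^2}=O(N^{-\beta}). \tag{A.3}
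$$

**Lemma A.3.** *On a pilot event of probability tending to one, $\max_k|\hat\lambda_k-\lambda_k|=O(\eta)$. On this event, for $k\le L$, we have $\lambda_k\ge1/(2J)$, and there are signs $s_k$ with*
$$
\max_j|e_{kj}-s_k\psi_k(j/N)|=O(\eta),\qquad\|\hat\psi_k-s_k\psi_k\|_\infty=o(1).
$$
*If $L\ge1$, the first $2J$ moments of $\tilde F$ differ by $o(1)$ from those of $s_1\xi$.*

*Proof.* The variables $Y_{ij}-m(j/N)$ have bounded moments of every order. Each entry of $\hat\Gamma$ therefore has error $O(n^{-1/3})$ in every $L^s$. By Markov's inequality and $\log N=O(\log n)$, with probability tending to one,
$$
\max_{j,j'}\big|\hat\Gamma_{jj'}-G(j/N,j'/N)-\sigma^2(j/N)1_{\{j=j'\}}\big|\le n^{-0.3}.
$$
Regard $\hat\Gamma$ and $e_k$ as step functions. The integral operators with kernels $\hat\Gamma$ and $G$ then differ by $O(\eta)$ in norm. Weyl's inequality gives the bound on the eigenvalues, and shows that $\lambda_k-\lambda_{k+1}\ge1/(2J)$ for $k\le L$. The Davis–Kahan theorem gives $\|e_k-s_k\psi_k\|_{L^2}=O(\eta)$. The eigenvector equation now yields
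$$
\{\hat\lambda_k-\sigma^2(j/N)/N\}e_{kj}=\int G(j/N,y)e_k(y)\,dy+O(\eta)=s_k\lambda_k\psi_k(j/N)+O(\eta).
$$
This proves the bound for $e_{kj}$. The bound for $\hat\psi_k$ follows from the properties of the weights.

Finally, $U_{i1}-N^{-1}\sum_je_{1j}m(j/N)-s_1\lambda_1^{1/2}\xi_{i1}$ is a sum of two terms. The first is bounded by $C\eta N^{-1}\sum_j|Y_{ij}-m(j/N)|$. The second is
$$
s_1\Big[\frac1N\sum_j\psi_1(j/N)\{Y_{ij}-m(j/N)\}-\lambda_1^{1/2}\xi_{i1}\Big],
$$
whose moments are $o(1)$ by (A.3) and Rosenthal's inequality. Both terms have empirical $2J$th moment $o_p(1)$. The last claim follows from the law of large numbers for the $\xi_{i1}$. $\square$

**Lemma A.4.** *On the event of Lemma A.3, for $k\le L$, there are numbers $a_k=s_k\lambda_k^{1/2}+O(\eta)$ such that, conditionally on the pilot subjects,*
$$
\hat\kappa_{rk}=a_k^r\{\kappa_r+(\bar P_r)_k\}+o_p(n^{-1/2}),\qquad R<r\le J.
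$$

*Proof.* For a subject in the main sample,
$$
U_{ik}-EU_{ik}=a_k\xi_{ik}+\sum_{l\ne k}c_{kl}\xi_{il}+\frac1N\sum_je_{kj}\sigma(j/N)\varepsilon_{ij}, \tag{A.4}
$$
where $c_{kl}=N^{-1}\sum_je_{kj}\phi_l(j/N)$ and $a_k=c_{kk}$. By (A.3) and Lemma A.3, $a_k$ has the stated form and $\sum_{l\ne k}c_{kl}^2=O(\eta^2)$. The $e_{kj}$ are bounded. Cumulants add over independent terms, so for $r\ge3$,
$$
\kappa_r(U_{ik})=a_k^r\kappa_r+\kappa_r\sum_{l\ne k}c_{kl}^r+O(N^{1-r}). \tag{A.5}
$$
For $r>R$, this equals $a_k^r\kappa_r+o(n^{-1/2})$ by (A.2).

The order $r=2$ occurs only when $R=1$. The noise terms of $U_{ik}$ and $U'_{ik}$ have the same variance. By (A.3), the scores contribute $O(\eta^2)$ to the variance of $U'_{ik}$. Hence
$$
\operatorname{var}(U_{ik})-\operatorname{var}(U'_{ik})=a_k^2+O(\eta^2)=a_k^2+o(n^{-1/2}).
$$

It remains to treat the sampling error. The last two terms of (A.4) are $o(1)$ in every $L^s$. So for each integer $s$, the variance of $(U_{ik}-EU_{ik})^s-(a_k\xi_{ik})^s$ is $o(1)$. The sampling errors of the moments of $U_{ik}-EU_{ik}$ and of $a_k\xi_{ik}$ therefore differ by $o_p(n^{-1/2})$. Cumulants are polynomials in the moments, and the delta method gives the linear term $a_k^r(\bar P_r)_k$. Similarly, $U'_{ik}-EU'_{ik}$ is $o(1)$ in $L^4$, so its sample variance has error $o_p(n^{-1/2})$. $\square$

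*Proof of Proposition 2.* Changing the sign of all $\xi_{ik}$ and $\phi_k$ affects neither the data, nor $G$, nor $v_R$. We may therefore take $s_1=1$. By Lemma A.3, $\tilde\kappa_r-\kappa_r=o(1)$ for $r\le J$, and so $|\kappa_q|\ge1/(2J)$ for large $n$. On this range, $V(b)$ is a uniformly continuous function of $b$ and of the first $2J$ moments. This proves the first claim.

Put $\rho=(\tilde\kappa_q/\kappa_q)^{1/q}=1+o(1)$. By Lemma A.4,
$$
A_k=\frac{a_k}\rho\Big\{1+\frac{(\bar P_q)_k}{q\kappa_q}\Big\}+o_p(n^{-1/2}),\qquad
\hat\kappa_{rk}A_k^{-r}=\rho^r\kappa_r+(\bar H_r)_k+o_p(n^{-1/2}).
$$
The term $\rho^r\kappa_r$ does not depend on $k$, so it cancels in $D_k-\bar D$. Thus
$$
D_k-\bar D=\bar g_k-L^{-1}\sum_{l\le L}\bar g_l+o_p(n^{-1/2}).
$$
This quantity is $O_p(n^{-1/2})$, and $\|A_k\hat\psi_k-\phi_k\|_\infty=o_p(1)$. The second claim follows. $\square$

### A.4. Proofs of Proposition 3, Theorem 1 and Corollary 1

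*Proof of Proposition 3.* By the definition of approach and Dini's theorem,
$$
\lim_{d\to\infty}\limsup_n\sup_x\sum_{k>d}\phi_{nk}^2(x)=0. \tag{A.6}
$$
Let $\zeta_k=n^{1/2}\bar u_k$ for $k\le L$, and $\zeta_k=n^{1/2}\bar\xi_k$ for $k>L$. These variables are independent and centered. By Rosenthal's inequality they are bounded in $L^p$, so Lemma A.1 gives tightness. For each fixed $k$, Lyapunov's theorem gives $\zeta_k\Rightarrow N(0,v)$. Together with (A.6), this identifies the finite-dimensional limits.

In the second term, $n^{1/2}L^{-1/2}\sum_{l\le L}\bar g_l$ has bounded variance. Also, for every $d$,
$$
L^{-1/2}\Big|\sum_{k\le L}\phi_{nk}(x)\Big|\le(Bd/L)^{1/2}+\Big\{\sum_{k>d}\phi_{nk}^2(x)\Big\}^{1/2}.
$$
By (A.6), the left side tends to zero uniformly in $x$. $\square$

*Proof of Theorem 1.* For each fixed $J$, choose $\epsilon_n(J)\to0$ that bounds, uniformly over $\mathcal C(J)$, all error terms and exceptional probabilities in Propositions 1 and 2 and Lemma A.3. Let it also bound $n^{-1/4}\|u\|_p$, $\max_{r\le J}|\tilde\kappa_r-\kappa_r|$ and
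$$
\sum_{k\le L}\|\hat\lambda_k^{1/2}\hat\psi_k-s_k\phi_k\|_\infty \tag{A.7}
$$
on the pilot event. Choose $J_n^*\to\infty$ so slowly that $\max_{J\le J_n^*}\epsilon_n(J)\to0$. Since $M_n\in\mathcal C(J)$ for large $n$, all these errors tend to zero along the sequence.

Fix any sequence of pilot outcomes in the events of Proposition 2. By passing to subsequences, we may assume that the sign change there is the same for all $n$, and apply it to $M$ as well. Since $\lambda_{nk}\to\lambda_k$, (A6) implies that $L\to\infty$ and that $q$ exists for large $n$.

The polynomial $u$ is admissible for $F_n$, and $Eu^2=\hat v+o(1)$. This gives the lower bound on $\hat v$. For the upper bound, take the polynomials of Lemma A.2(a). Because of the constraint in (2.3), they can be written as $x-\sum_{r\ne q}b_rH_r$ with the same bounded coefficients, whichever $q$ is selected. They are feasible in Step 2 for large $n$. Hence $\hat v\le v_R(F)+o(1)$.

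Propositions 1 and 2 give (3.1). Along any subsequence on which $\hat v\to v$, Proposition 3 gives $n^{1/2}(\hat m_*-m_n)\Rightarrow v^{1/2}Z$. This proves the theorem. $\square$

*Proof of Corollary 1.* The distribution function of $\sup_x|Z(x)|G(x,x)^{-1/2}$ is log-concave on $(0,\infty)$, takes values in $(0,1)$ there, and tends to 1. It is therefore continuous and strictly increasing there.

By (A.6) and the bound on (A.7), $\hat G(x)\to G(x,x)$ uniformly in probability. By these bounds and Lemma A.1, the process simulated in Sec. 4 converges conditionally to $Z(x)G(x,x)^{-1/2}$. Hence $\hat Q_{1-\alpha}\to Q_{1-\alpha}$ in probability. Part (i) now follows from Theorem 1, since $\hat v$ stays away from zero.

For (ii), apply Theorem 2 to the center of the band, with $\omega(x)=cG(x,x)^{1/2}Q_{1-\alpha}$. $\square$

### A.5. Proof of Theorem 2

We first construct exact aliases of the leading components.

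**Lemma A.5.** *Fix $d$ and $R\ge2$. For large $N$, there are nonzero functions $\chi_{kl}$, $k\le d$, $1\le l\le R-1$, that are orthogonal to each other and to $\phi_1,\dots,\phi_d$. They are bounded uniformly in $N$, have $\beta$-Hölder constants $O(N^\beta)$, and satisfy $\chi_{kl}(j/N)=\phi_k(j/N)$ for all $j$.*

*Proof.* For $k\le d$ and $0\le l\le R-1$, put
$$
y_{kl}(x)=\phi_k(x)\cos(2\pi lNx),\qquad z_{kl}(x)=y_{kl}(x)-\phi_k(x)\cos(2\pi RNx).
$$
On the grid, $y_{kl}=\phi_k$ and $z_{kl}=0$. Order the pairs $a=(k,l)$ so that those with $l=0$ come first. By the Riemann–Lebesgue lemma, the matrices $(\langle y_a,y_b\rangle)$ and $(\langle z_a,y_b\rangle)$ converge to the same positive definite diagonal matrix.

Put $\chi_{k0}=\phi_k$. For the remaining pairs, define recursively $\chi_a=y_a-\sum_{b<a}t_{ab}z_b$, with $t_{ab}$ chosen to make $\chi_a$ orthogonal to its predecessors. By induction, the matrix of this linear system has an invertible limit and its right side tends to zero. Hence the $t_{ab}$ exist and are $o(1)$. Each $\chi_a$ is bounded and has Lipschitz constant $O(N)$, which gives the Hölder bound. $\square$

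The next lemma shows that aliases act as $R-1$ nuisance parameters. In case (b) of the theorem, $\nu_n=n^{1/(2R)}N^{-\beta}\to\infty$. Put $\delta=n^{-1/(2R)}\min(\nu_n^{1/2},\log n)$. Then
$$
\delta N^\beta\to0,\qquad n^{1/2}\delta^R\to\infty,\qquad\delta\le n^{-1/(2R)}\log n. \tag{A.8}
$$

**Lemma A.6.** *Let $R\ge2$. Let $F$ have a finite exponential moment, satisfy (A.1), and have $\kappa_r\ne0$ for $2\le r\le R$. For each $\gamma=(\theta,\tau,t_2,\dots,t_R)$ there are numbers $c_l=c_{nl}(\gamma)$, with $c_l/\delta\to l$, such that the following holds. Let $\xi,\xi^{(1)},\dots,\xi^{(R-1)}$ be iid with law $F$, and let $p_\gamma$ be the density of*
$$
W=n^{-1/2}\theta+(1+n^{-1/2}\tau)\xi+X,\qquad X=\sum_{l=1}^{R-1}c_l\xi^{(l)} .
$$
*Then samples of size $n$ from $p_\gamma$ are locally asymptotically normal. The information is the quadratic form $ES_\gamma^2(\xi)$, where*
$$
S_\gamma=\theta S_1+\tau S_0+\sum_{r=2}^Rt_rS_r/r!.
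$$

*Proof.* The map $y\mapsto(\sum_ly_l^r)_{r=2}^R$ has an invertible Jacobian at $y=(1,\dots,R-1)$, by the Vandermonde formula. Since $n^{1/2}\delta^R\to\infty$, the inverse function theorem gives $c_l$ such that
$$
\kappa_r(X)=\kappa_r\delta^r\sum_ll^r+n^{-1/2}t_r,\qquad2\le r\le R.
$$
Expressing moments through cumulants, we find that $EX=0$ and $EX^r=O(\delta^2)$ for $2\le r\le R$. Moreover, $EX^r$ differs from its value at $\gamma=0$ by $n^{-1/2}\{t_r+O(\delta^2)\}$.

Put $\ell=\log^2n$, and let $O^*$ denote a bound that holds up to a power of $\log n$. Let $f_\gamma$ be the density of $W-X$. For $|x|\le\ell$, (A.1) gives $f(x+y)=f(x)\{1+O^*(|y|)\}$ when $|y|\le n^{-c}$. It also gives
$$
f_\gamma=f\{1+n^{-1/2}(\theta S_1+\tau S_0)+O^*(n^{-1})\},\qquad f_\gamma^{(r)}=f^{(r)}+O^*(n^{-1/2})f .
$$
The probability that $|X|>\delta\ell$ is smaller than any power of $n$, and $f$ and its derivatives are bounded. Taylor's formula applied to $p_\gamma(x)=Ef_\gamma(x-X)$ therefore yields, for $|x|\le\ell$,
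$$
p_\gamma=\sum_{r=0}^R\frac{(-1)^r}{r!}EX^r\,f_\gamma^{(r)}+O^*(\delta^{R+1})f+O(n^{-10}).
$$
By (A.8), $\delta^{R+1}=O(n^{-1/2-c})$. On the set $\mathcal A=\{x:|x|\le\ell,\ f(x)\ge n^{-3}\}$, it follows that
$$
p_0/f=1+O(n^{-c}),\qquad p_\gamma/p_0-1=n^{-1/2}\{S_\gamma+O(n^{-c})\},\qquad S_\gamma=O^*(1).
$$
The same expansion gives $p_\gamma\le2f+O(n^{-10})$ for $|x|\le\ell$. Together with the exponential tails, this shows that $P_\gamma(W\notin\mathcal A)=o(1/n)$.

Put $\Delta=(p_\gamma/p_0-1)1_{\mathcal A}$. Then $E_0\Delta=P_\gamma(\mathcal A)-P_0(\mathcal A)=o(1/n)$ and $\|\Delta\|_\infty\to0$. Under $p_0$, we also have $\sum_i\Delta^2(W_i)\to ES_\gamma^2$ in probability. Expanding the logarithm gives
$$
\sum_i\log\frac{p_\gamma}{p_0}(W_i)=n^{-1/2}\sum_i\{(S_\gamma1_{\mathcal A})(W_i)-E_0S_\gamma1_{\mathcal A}\}-\tfrac12ES_\gamma^2+o_p(1).
$$
The sum on the right is linear in $\gamma$ and converges in law to $N(0,ES_\gamma^2)$. $\square$

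We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let the experiments $P_{n,\gamma}$ be locally asymptotically normal with nonsingular information matrix $\mathcal I$. Let the parameter be $\mu_n(\gamma)=\mu+n^{-1/2}\Lambda\gamma$ for a matrix $\Lambda$. For any estimators $T_n$, any closed symmetric box $\mathcal B$ and any $\epsilon>0$, there is a finite set $\Gamma$ such that
$$
\limsup_n\min_{\gamma\in\Gamma}P_{n,\gamma}\big[n^{1/2}\{T_n-\mu_n(\gamma)\}\in\mathcal B\big]\le N(0,\Lambda\mathcal I^{-1}\Lambda^T)(\mathcal B)+\epsilon. \tag{A.9}
$$

*Proof of Theorem 2.* Fix a large integer $d$. In case (a), put $F_d=F$. In case (b), let $F_d$ be the law $F^{(1/d)}$ of Lemma A.2(c). For large $d$, this law satisfies (A.1), and its cumulants of orders $2,\dots,R$ and $q$ are nonzero. In both cases $F_d\to F$, the exponential moments are uniformly bounded, and $v^{(d)}=v_R(F_d)$ satisfies $\liminf v^{(d)}\ge v_R(F)$.

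For $\gamma=(\gamma_1,\dots,\gamma_d)$, consider the model with score law $F_d$, with the errors of $M$, and with mean
$$
m+n^{-1/2}\sum_{k\le d}\theta_k\phi_k .
$$
Its components are $(1+n^{-1/2}\tau_k)\phi_k$ for $k\le d$ and, in case (b), the functions $c_{nl}(\gamma_k)\chi_{kl}$. These components are orthogonal. By Lemma A.5 and (A.8), the supremum norms and Hölder constants of the aliases tend to zero. Thus, for large $n$, the model belongs to a class $\mathcal C(B')$, where $B'$ depends on neither $d$ nor $\gamma$.

In this model the observations are
$$
Y_{ij}=m(j/N)+\sum_{k\le d}W_{ik}\phi_k(j/N)+\sigma(j/N)\varepsilon_{ij},
$$
where the $W_{ik}$ are independent with densities $p_{\gamma_k}$. In case (a) we take $X=0$, and the $W_{ik}$ determine the complete trajectories as well. Give the statistician all $W_{ik}$ and $\varepsilon_{ij}$. The errors do not affect the likelihood ratios.

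The resulting experiment is locally asymptotically normal. In case (b) this follows from Lemma A.6. In case (a) it is the classical property of a location–scale family with finite information. By Lemma A.2(b), the information matrix is nonsingular, and the block of its inverse that corresponds to $(\theta_1,\dots,\theta_d)$ is $v^{(d)}$ times the identity.

Let $x_1,x_2,\dots$ be dense in $[0,1]$. Apply (A.9) to the values of the mean at $x_1,\dots,x_d$, with $\epsilon=1/d$. We obtain a finite set $\Gamma_d$ such that, for all large $n$, some $\gamma\in\Gamma_d$ makes the probability in the theorem at most $\pi_d+2/d$, where
$$
\pi_d=P\Big\{(v^{(d)})^{1/2}\Big|\sum_{k\le d}Z_k\phi_k(x_j)\Big|\le\omega(x_j),\ j\le d\Big\}.
$$
Now let $d=d_n\to\infty$ slowly enough that this bound holds and that the chosen models approach $M$. For each $j_0$, the portmanteau theorem gives
$$
\limsup_d\pi_d\le P\{v_R(F)^{1/2}|Z(x_j)|\le\omega(x_j),\ j\le j_0\}.
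$$
Letting $j_0\to\infty$ completes the proof. $\square$

### A.6. Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* For symmetric $F$ and odd $r\ge3$, both terms containing $\kappa_r$ in (A.5) vanish. Lemma A.4 therefore holds for these $r$ without (A5), and gives $\hat\kappa_{rk}=a_k^r(\bar P_r)_k+o_p(n^{-1/2})$. Also $\hat\lambda_k^{(1-r)/2}a_k^r\hat\psi_k-\phi_k\to0$ uniformly.

Hence (3.1) holds for $\hat m_S$, with $g=\sum_r\hat b_rP_r$ and without its second term. The polynomials $x-\sum_{r\ge3\text{ odd}}b_rP_r$ are exactly the odd polynomials with $Eu'=1$. The arguments of Sec. A.4 now apply, and no constraint has to be restored in Lemma A.2(a).

Odd polynomials are dense among the odd functions in $L^2(F)$, the score $S_1$ is odd, and $Eu'=EuS_1$. Thus $v_S=1/I(F)$. The lower bound is case (a) of Sec. A.5 with all $\tau_k=0$. $\square$

*Proof of Proposition 4.* Let $\mathcal G_R$ be the space of finite sums $g=\sum_{r>R}b_rP_r$ with $\sum_rrb_r\kappa_r=0$. By (2.3),
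$$
1-v_R=\sup\{(E\xi g)^2:g\in\mathcal G_R,\ Eg^2\le1\},\qquad E\xi g=\sum_rb_r\kappa_{r+1}. \tag{A.10}
$$

(i) We have $v_R=1$ exactly when the linear form $\sum b_r\kappa_{r+1}$ vanishes on the kernel of $\sum rb_r\kappa_r$. This means that the first form is a multiple of the second. For $R=1$ the condition is $\kappa_r=(r-1)!\,c^{r-2}$ for all $r\ge2$. These are the cumulants of the normal law if $c=0$, and of a gamma law otherwise.

(ii) Let $F$ be a standardized two-point law with unequal masses. By Hermite interpolation, there is a polynomial with $u=0$, $u'=1$ and $u''=\cdots=u^{(R)}=0$ at both points. It is admissible, so $v_R(F)=0$.

The complex zeros of $Ee^{t\xi}$ lie on one vertical line, which is not the imaginary axis. Hence $Ee^{t\xi}/Ee^{-t\xi}$ is not the exponential of a polynomial, and infinitely many odd cumulants are nonzero. Now add a small independent normal variable, standardize, and apply Lemma A.2(a).

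(iii) Here $\kappa_2=1$ and $\kappa_r=\epsilon^r$ for $r\ge3$. Take
$$
g=P_{R+2}-\frac{(R+2)\kappa_{R+2}}{(R+1)\kappa_{R+1}}P_{R+1}\in\mathcal G_R .
$$
Its second moment is bounded as $\epsilon\to0$. Moreover, $E\xi g=-\epsilon^{R+3}/(R+1)$ for $R\ge2$, and $E\xi g=\epsilon^4-3\epsilon^6/2$ for $R=1$. By (A.10), $1-v_R\ge c_R\epsilon^{2R+6}$ for small $\epsilon$.

Conversely, let $g\in\mathcal G_{R+1}$ with $Eg^2\le1$. Integrating by parts $r$ times in $Z_0$ gives
$$
r!\,|b_r|=|Eg^{(r)}|\le(r!)^{1/2}(1-\epsilon^2)^{-r/2}.
$$
Subtract $\epsilon/(R+2)$ times the constraint from $E\xi g$. This removes the term $r=R+2$, and leaves
$$
|E\xi g|=\Big|\sum_{r\ge R+3}b_r\epsilon^{r+1}\Big(1-\frac r{R+2}\Big)\Big|\le C_R\epsilon^{R+4}.
$$
Hence $1-v_{R+1}\le C_R^2\epsilon^{2R+8}$. For small $\epsilon$ this is less than $1-v_R$, for every $R\le R_0$. $\square$
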